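\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\WOP}{\mathcal{WOP}_2}
\newcommand{\av}[1]{[\![#1]\!]}

\title{Convergence and non-convergence of approximate Nash equilibria\\ in the graphon game of mutual holding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
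Djete and Touzi, and then Cui, Deng and Xiang in the graphon setting, built approximate Nash equilibria of the $N$-agent game of mutual holding from a bang-bang mean field equilibrium. We treat the converse problem, in their weak formulation without common noise and for arbitrary path-dependent strategies. The known convergence theorems do not apply, because the population can reward or punish each agent separately. Suppose that the coefficients are bounded, Lipschitz and non-degenerate, that the nonpositive level sets of the drift are negligible, that the interaction matrices converge in cut norm, and that the utility is increasing with bounded absolute risk aversion. We prove that the average Nash error of a sequence of profiles vanishes if and only if the holdings are asymptotically given by the bang-bang rule, and that all limits are then mixtures of graphon equilibria. The condition on the utility cannot be dropped. For every nonconstant, non-decreasing Lipschitz utility which is flat on an interval, such as the limited liability payoff $x^+$, a model with constant coefficients has $O(N^{-1/2})$-Nash equilibria whose limit is not a mean field equilibrium.
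\end{abstract}

\section{Introduction}\label{sec:intro}

We consider the cross-holding game of Djete and Touzi \cite{DT}, in which each of $N$ agents chooses how much of every competitor to hold in order to maximize the expected utility of her terminal equity. The mean field version has an equilibrium of bang-bang type: everybody holds exactly those agents whose equity has nonnegative drift. Our question is whether a large finite population in equilibrium \emph{must} behave in this way.

The model was extended to defaultable agents in \cite{DGT} and to common noise in \cite{BDT}. Cui, Deng and Xiang \cite{CDX} let the coefficients depend on the population through a graphon, using the label-state formulation of Lacker and Soret \cite{LS}. The results on the finite game in \cite{DT,CDX} go in one direction: one particular profile, copied from the mean field solution, is an approximate Nash equilibrium. They give no information on the other equilibria of the finite game.

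For standard mean field games, the opposite direction is known as the convergence problem. We refer to Fischer \cite{Fischer} and Cardaliaguet et al.\ \cite{CDLL}, to Lacker \cite{Lacker}, Lacker and Le Flem \cite{LLF} and Djete \cite{Djete21} for general closed-loop equilibria, and to Djete \cite{Djete26} for graphon interactions. In these works an agent feels the others only through empirical measures, possibly weighted, and a typical agent has almost no influence on those. Convergence can fail in ergodic and repeated games, see \cite{CR,DGG}. Controls attached to pairs of agents are studied in \cite{Djete25}, for a cooperative problem.

Mutual holding lies outside this theory. Every agent takes a separate decision about every other agent. The fraction $\rho^i$ of agent $i$ held by the population can be any predictable functional of her own history, and it changes her drift and her volatility by an amount of order one. Each holder bears a cost of order $1/N$ only. Rewards and punishments aimed at one agent therefore survive as $N\to\infty$, whereas the mean field game of \cite{DT,CDX} allows only holdings which are functions of the current states.

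We make two contributions. First, we show that such schemes cannot be sustained when the utility has bounded absolute risk aversion, the coefficients are bounded, Lipschitz and non-degenerate, and the nonpositive level sets of the drift are negligible. Theorem \ref{thm:main} states that a sequence of profiles is then asymptotically Nash, on average over the agents, if and only if it asymptotically follows the bang-bang rule. All its limits are mixtures of graphon equilibria. We need no monotonicity, no short horizon and no uniqueness of the limit. The graphon is only measurable, and the matrices converge to it in cut norm. To our knowledge the result is new also in the homogeneous model of \cite{DT}.

Second, we show that this conclusion is false for the class of non-decreasing Lipschitz utilities used in \cite{DT,CDX}. If such a utility is nonconstant and flat on some interval, Theorem \ref{thm:fail} gives a model with constant coefficients, and profiles which are $O(N^{-1/2})$-Nash for every agent, whose limit is not a mean field equilibrium.

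The first proof is a backward induction, in the spirit of finitely repeated games \cite{BK}. As in Sannikov \cite{Sannikov}, the incentives of an agent are described by the sensitivity of her continuation value to her own noise. If this sensitivity is not small, she maximizes her drift and so takes no part in any punishment. If it is small, it must have been lowered by later departures from the bang-bang rule, which in turn require agents with small sensitivity. We show that on a short time window the second effect is too weak to reproduce the first. The discontinuity of the equilibrium volatility is the main obstacle. Second derivative estimates for parabolic equations with measurable coefficients can fail even in one space dimension, see Krylov \cite{Krylov16} and Dong and Li \cite{DL}. We need such an estimate for an exponent larger than $3$, and we obtain it from the fact that holding reduces the volatility by a factor of at most two.

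The counterexample uses infinitely many generations of agents, whose periods of activity accumulate at the terminal time, each generation making the previous one indifferent. The idea is related to repeated games with overlapping generations \cite{Kandori}.

Section \ref{sec:results} formulates the games and states the results. Section \ref{sec:ito} contains the estimates for one-dimensional It\^o processes. The two theorems are proved in Sections \ref{sec:main} and \ref{sec:fail}.

\subsection{Notations}

\noindent\textbf{Measures and metrics.} Fix $T>0$. Let $I:=[0,1]$ and $\mathcal C:=C([0,T],\R)$, with the supremum norm $\|\cdot\|$. We write $\mathcal W_2$ for the Wasserstein distance and $\mathcal M^2$ for the finite positive measures on $\R$ with finite second moment. For $m\in\mathcal M^2$ with mass $|m|>0$, let $\widetilde m$ be the image of $m/|m|$ under $x\mapsto|m|x$, and let $\widetilde 0:=\delta_0$. As in \cite{CDX}, we use the metric
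\[
\WOP^2(m,m'):=(|m|-|m'|)^2+\mathcal W_2^2(\widetilde m,\widetilde m').
\]
Two properties follow directly from the definition.
\begin{itemize}
\item[(W1)] If $m=\E[\vartheta\delta_Y]$ and $m'=\E[\vartheta\delta_{Y'}]$ for random variables $Y,Y'$ and $\vartheta\in[0,1]$, then $\WOP^2(m,m')\le\E|Y-Y'|^2$.
\item[(W2)] Weak convergence with bounded moments of some order $p>2$ implies convergence in $\WOP$.
\end{itemize}

\noindent\textbf{Graphon functions.} A graphon is a symmetric Borel map $G:I^2\to[0,1]$. For a probability measure $\mu$ on $I\times\R$ we set $[G\mu](u):=\int_IG(u,v)\mu(\dd v,\cdot)$. The cut norm is $\|G\|_\square:=\sup_{S,S'}|\int_{S\times S'}G|$. It satisfies
\begin{equation}\label{eq:cut}
\int_I\Big|\int_I(G-G')(u,v)f(v)\dd v\Big|\dd u\le4\|G-G'\|_\square\|f\|_\infty .
\end{equation}
We split $I$ into consecutive intervals $I^N_1,\dots,I^N_N$ of length $1/N$. The step function $G^N$ of a matrix $\xi^N\in[0,1]^{N\times N}$ equals $\xi^N_{ij}$ on $I_i^N\times I_j^N$.

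\noindent\textbf{Other conventions.} For processes $f^1,\dots,f^N$ we write
\[
\av{f}:=\frac1N\sum_{i=1}^N\E\int_0^T|f^i_t|\dd t .
\]
The space $W^{1,2}_p$ consists of the functions $v(t,x)$ with $v,v_t,v_x,v_{xx}\in L^p$. Constants $C$, and those implied by $O(\cdot)$, never depend on $N$, on the agent or on the strategies.

\section{Main results}\label{sec:results}

\subsection{Problem formulation}

The definitions below are those of \cite{DT,CDX}.

\subsubsection{$N$-agent game}

For each $N$ we are given a matrix $\xi^N$ and a filtered probability space satisfying the usual conditions. The space may depend on $N$. It carries an $N$-dimensional Brownian motion $\mathbf W$ and $\F_0$-measurable initial values. A \emph{profile} is a predictable process $\Gamma=(\gamma^{ij})$ with values in $[0,1]^{N\times N}$, where $\gamma^{ij}/N$ is the share of agent $j$ held by agent $i$. The equities solve
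\begin{equation}\label{eq:N}
\dd X^i_t=\frac1N\sum_j\gamma^{ij}_t\dd X^j_t-\rho^i_t\dd X^i_t+b^i_t\dd t+\sigma^i_t\dd W^i_t,\qquad\rho^i_t:=\frac1N\sum_j\gamma^{ji}_t,
\end{equation}
where $(b^i_t,\sigma^i_t):=(b,\sigma)\big(t,X^i_t,\frac1N\sum_j\xi^N_{ij}\delta_{X^j_t}\big)$. The matrix $\mathsf M(\Gamma):=\mathrm{Id}+\mathrm{diag}(\rho)-\Gamma/N$ has an inverse $\mathsf R(\Gamma)$, see Lemma \ref{lem:matrix}. Thus \eqref{eq:N} reads
\[
\dd\mathbf X_t=\mathbf B(t,\Gamma_t,\mathbf X_t)\dd t+\mathbf\Sigma(t,\Gamma_t,\mathbf X_t)\dd\mathbf W_t,\qquad\mathbf B:=\mathsf R\,(b^j)_j,\quad\mathbf\Sigma:=\mathsf R\,\mathrm{diag}(\sigma^j).
\]
We denote by $B^i_t$ and $\Sigma^{ij}_t$ the entries of these coefficients along $(\Gamma,\mathbf X)$. The empirical measure on $I\times\mathcal C$ is
\[
\mu^N(\dd u,\dd x):=\sum_i\one_{I^N_i}(u)\,\dd u\,\delta_{X^i}(\dd x).
\]
It is within $\mathcal W_2$-distance $1/N$ of the one in \cite{CDX}. The measure seen by agent $i$ is $[G^N\mu^N_t](u)$ for $u\in I^N_i$.

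\subsubsection{Deviating player}

A deviation of agent $i$ is a predictable process $\beta$ with values in $[0,1]^N$. Let $\Gamma':=\Gamma^{-i}(\beta)$ be $\Gamma$ with its $i$-th row replaced by $\beta$, and set
\[
\psi_t:=\frac{\mathbf B^i(t,\Gamma'_t,\mathbf X_t)-B^i_t}{\mathbf\Sigma^{ii}(t,\Gamma'_t,\mathbf X_t)},\qquad D_t:=\exp\Big(\int_0^t\psi_s\dd W^i_s-\frac12\int_0^t\psi_s^2\dd s\Big).
\]
With $\mathbf e_i$ the $i$-th basis vector, the deviated state and the reward are
\begin{gather*}
\dd\mathbf X'_t=\mathbf B(t,\Gamma'_t,\mathbf X'_t)\dd t+\mathbf\Sigma(t,\Gamma'_t,\mathbf X'_t)(\dd\mathbf W_t-\mathbf e_i\psi_t\dd t),\qquad\mathbf X'_0=\mathbf X_0,\\
J_i(\Gamma^{-i}(\beta)):=\E[D_T\,g(X'^{\,i}_T)].
\end{gather*}
The \emph{Nash error} of agent $i$ is $\epsilon^i(\Gamma):=\sup_\beta J_i(\Gamma^{-i}(\beta))-\E[g(X^i_T)]\ge0$. The other agents keep their strategies as functions of the scenario, while the law of $W^i$ changes. They therefore do react to the deviation, which they observe through the noisy signal $W^i$.

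\subsubsection{Graphon mean field game}

Fix a graphon $G$ and a law $\nu$ on $I\times\R$ with uniform first marginal. Let $\mathcal A$ be the set of Borel maps $\pi:[0,T]\times(I\times\R)^2\to[0,1]$. We write $\mu\in\mathcal P_{\mathcal S}(\pi)$ if $\mu$ is the law of a pair $(U,X)$ with $(U,X_0)\sim\nu$ and $\dd X_t=B^\mu(t,U,X_t)\dd t+\Sigma^\mu(t,U,X_t)\dd W_t$, where the coefficients are square integrable and, with $\mu_t$ the law of $(U,X_t)$,
\begin{align*}
B^\mu(t,u,x)&=\frac{b(t,x,[G\mu_t](u))+\int\pi(t,u,x,v,y)B^\mu(t,v,y)\mu_t(\dd v,\dd y)}{1+\int\pi(t,v,y,u,x)\mu_t(\dd v,\dd y)},\\
\Sigma^\mu(t,u,x)&=\frac{\sigma(t,x,[G\mu_t](u))}{1+\int\pi(t,v,y,u,x)\mu_t(\dd v,\dd y)}.
\end{align*}
Such a pair $(\pi,\mu)$ is a \emph{graphon equilibrium} if $\E[D^\beta_Tg(X_T)]\le\E[g(X_T)]$ for all $\beta\in\mathcal A$. Here $D^\beta$ is the stochastic exponential of $\int\psi^\beta\dd W$, with
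\[
\psi^\beta_t:=\frac{\int(\beta-\pi)(t,U,X_t,v,y)B^\mu(t,v,y)\mu_t(\dd v,\dd y)}{\sigma(t,X_t,[G\mu_t](U))}.
\]

Put $\Phi(y):=y/(1+\one_{\{y\ge0\}})$ and $H(y):=(1+\one_{\{y\ge0\}})^{-2}$. The bang-bang strategy $\pi^*:=\one_{\{B^\mu(t,v,y)\ge0\}}$ corresponds to the McKean--Vlasov equation
\begin{equation}\label{eq:MV}
\dd X_t=\Phi(y_t)\dd t+\sqrt{H(y_t)}\,\sigma(t,X_t,[G\mu_t](U))\dd W_t,\qquad y_t:=b(t,X_t,[G\mu_t](U))+c(t,\mu_t),
\end{equation}
with $(U,X_0)\sim\nu$, where $c(t,\mu_t)\ge0$ solves
\begin{equation}\label{eq:c}
c-\frac12\int\big(c+b(t,x,[G\mu_t](u))\big)^+\mu_t(\dd u,\dd x)=0 .
\end{equation}
The left side has slope between $1/2$ and $1$ in $c$, so the root is unique. In the finite game, the \emph{bang-bang rule} is
\begin{equation}\label{eq:pi}
\pi^j_t:=\one_{\{b^j_t+\widehat c_t\ge0\}},\qquad\text{where}\quad\widehat c_t=\frac1{2N}\sum_k(\widehat c_t+b^k_t)^+ .
\end{equation}
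It is evaluated along the state process of the profile under consideration.

\subsection{Characterization and convergence of the equilibria}

\begin{assumption}\label{ass:coef}
\textup{(i)} The maps $b,\sigma:[0,T]\times\R\times\mathcal M^2\to\R$ are bounded and continuous, and Lipschitz in $(x,m)$ for $\WOP$, uniformly in $t$. Moreover $\sigma$ is uniformly continuous and $\sigma\ge\sigma_0>0$.

\textup{(ii)} For a.e.\ $t$, the set $\{x:b(t,x,m)+c=0\}$ is Lebesgue-negligible for all $m\in\mathcal M^2$ and $c\ge0$.

\textup{(iii)} $\|G^N-G\|_\square\to0$, $\mu^N_0\to\nu$ weakly in probability, and $\sup_{N,i}\E|X^i_0|^{p_0}<\infty$ for some $p_0>2$.
\end{assumption}

\begin{assumption}\label{ass:g}
The utility $g$ is $C^2$, $g'>0$, and $g''/g'$ is bounded. Moreover $\sup_{N,i}\E[g(X^i_0)^2+g'(X^i_0)^k]<\infty$ for every $k\ge1$.
\end{assumption}

Assumption \ref{ass:coef} (ii) holds for instance if $b>0$, if $b$ is strictly monotone in $x$, or if $b(t,\cdot,m)$ is always analytic and nonconstant. The moment condition in Assumption \ref{ass:g} is automatic if $g$ is Lipschitz or if the initial values are uniformly bounded. In the latter case the exponential utility is covered.

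\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:coef} and \ref{ass:g} hold, and let $\Gamma^N$ be an arbitrary profile of the $N$-agent game, for each $N$.
\begin{itemize}
\item[\textup{(i)}] The following are equivalent as $N\to\infty$:
\[
\textup{(a)}\quad\frac1N\sum_{i}\epsilon^i(\Gamma^N)\to0;\qquad\qquad\textup{(b)}\quad\frac1{N^2}\sum_{i,j}\E\int_0^T|\gamma^{ij}_t-\pi^j_t|\dd t\to0 .
\]
\item[\textup{(ii)}] If they hold, the random measures $\mu^N$ are tight for $\mathcal W_2$. Every limit in law $\mu$ is almost surely the law of a weak solution of \eqref{eq:MV}, and $(\pi^*,\mu)$ is a graphon equilibrium.
\end{itemize}
Both statements remain true if Assumption \ref{ass:coef} \textup{(ii)} is replaced by the condition that $b<0$ everywhere.
\end{theorem}

\begin{remark}
1. Condition (a) covers every sequence of exact Nash equilibria. Sequences satisfying (a) always exist. Indeed, an SDE with bounded Borel coefficients and uniformly non-degenerate diffusion has a weak solution \cite[Theorem 2.6.1]{Krylov80}, which gives a profile with $\gamma^{ij}=\pi^j$.

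2. If \eqref{eq:MV} has a unique solution in law, then $\mu^N$ converges to it in probability whenever (a) holds. This is the case if $b>0$ everywhere or $b<0$ everywhere, by (W1) and Gronwall's lemma.

3. Some condition on the level sets is needed. If $b\equiv0$ and $\sigma\equiv1$, then $\psi\equiv0$, and every profile has Nash errors $O(N^{-1/2})$ by Lemma \ref{lem:dev}. The profile $\Gamma=0$ then violates (b).
\end{remark}

\subsection{Failure of convergence for utilities with a flat part}

The next model satisfies the assumptions of \cite{CDX}. It also satisfies those of Theorem \ref{thm:main}, in the version with $b<0$, except for the condition on $g$.

\begin{theorem}\label{thm:fail}
Let $b\equiv-1$, $\sigma\equiv1$ and $X^i_0=0$, with any horizon $T>0$ and any graphon. Let $g$ be Lipschitz, non-decreasing and nonconstant, and constant on some nonempty open interval. Then there exist profiles $\Gamma^N$ and a deterministic law $\mu$ such that
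\[
\max_{i\le N}\epsilon^i(\Gamma^N)\le\frac C{\sqrt N}\qquad\text{and}\qquad\mathcal W_2(\mu^N,\mu)\to0\ \text{ in probability},
\]
while $\mu\notin\mathcal P_{\mathcal S}(\pi)$ for every $\pi\in\mathcal A$. In particular $\mu$ is not the law of any graphon equilibrium.
\end{theorem}

\begin{remark}
In this model convergence fails for $g(x)=x^+$, and holds for each of its approximations $\delta\log(1+e^{x/\delta})$, $\delta>0$. We do not know whether the profiles in Theorem \ref{thm:fail} can be replaced by exact equilibria. Neither theorem covers strictly increasing utilities with unbounded risk aversion. We also make no claim about formulations in which a deviation can be read from the quadratic covariations of the equities.
\end{remark}

\section{Estimates for one-dimensional It\^o processes}\label{sec:ito}

Fix $L\ge1$, $\ell>0$ and a Borel map $\bar\sigma:[0,T]\times\R\to[1/L,L]$ such that $\sup\bar\sigma^2\le\frac54\inf\bar\sigma^2$ on every square of side $2\ell$. We call a pair of Borel functions $(B,a)$ on $[0,T]\times\R$ \emph{admissible} if $|B|\le L$ and $\bar\sigma^2/4\le a\le\bar\sigma^2$. We call a process $X$ \emph{admissible} if, for a continuous martingale $M$ with $M_0=0$,
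\[
X_t=X_0+\int_0^t\mathfrak b_r\dd r+M_t,\quad\langle M\rangle_t=\int_0^t\mathfrak a_r\dd r,\quad|\mathfrak b_t|\le L,\quad\tfrac14\bar\sigma^2(t,X_t)\le\mathfrak a_t\le\bar\sigma^2(t,X_t).
\]

Given an admissible pair, we extend it constantly in time outside $[0,T]$. We let $(B^n,a^n)$ be its convolutions with standard mollifiers supported in $[-\ell/2n,\ell/2n]^2$, and we put
\[
\mathcal L^n:=\partial_t+B^n\partial_x+\tfrac12a^n\partial_{xx}.
\]
Then $(B^n,a^n)\to(B,a)$ a.e., and $\sup a^n\le5\inf a^n$ on every square of side $\ell$. In this section, constants depend only on $L,\ell,T$ and $g$.

\subsection{Technical lemmas}

For large ellipticity ratios the next estimate fails at every $p\neq2$, see \cite{DL}, where positive results near $p=2$ are also obtained. Since we need explicit exponents, we give a direct proof. It uses the normal map of the parabolic Alexandrov estimate \cite{Tso}. Inequality \eqref{eq:abp} is a parabolic analogue of one of \v Sver\'ak \cite{Sverak}, and the integration over levels follows Baernstein and Montgomery-Smith \cite{BM}.

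\begin{lemma}\label{lem:Lp}
Let $a:\R^2\to[5^{-1/2},5^{1/2}]$ be Borel and let $p\in\{5/3,2,7/2\}$. For $s<T$ and $v\in W^{1,2}_p((s,T)\times\R)$ with $v(T,\cdot)=0$, we have, with an absolute constant,
\begin{equation}\label{eq:Lp}
\|v_t\|_p+\|v_{xx}\|_p\le C\|v_t+av_{xx}\|_p .
\end{equation}
\end{lemma}

\begin{proof}
Step 1. We show that for $v\in C_c^\infty(\R^2)$ and $z>0$,
\begin{equation}\label{eq:abp}
\iint_{\{v_t\vee v_{xx}>z\}}(v_t-z)(v_{xx}-z)\,\dd t\,\dd x\le0 .
\end{equation}
Put $\Psi:=z(t+x^2/2)-v$ and $E:=\{\Psi_t\ge0,\Psi_{xx}\ge0\}$. The Jacobian of the map $\mathcal N:=(\Psi_x,\Psi-x\Psi_x)$ has absolute value $|\Psi_t\Psi_{xx}|$.

We claim that $\mathcal N(E)=\R^2$. Given $(q,h)\in\R^2$, the function $f(t):=\min_x(\Psi(t,x)-qx)$ is continuous and tends to $\pm\infty$ as $t\to\pm\infty$. Let $t^*$ be the largest solution of $f(t)=h$, and let $x^*$ be a corresponding minimizer. At $(t^*,x^*)$ we have $\mathcal N=(q,h)$ and $\Psi_{xx}\ge0$. We also have $\Psi_t\ge0$ there, since $\Psi(t,x^*)-qx^*\ge f(t)>h$ for $t>t^*$. This proves the claim.

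Let $O$ be an open rectangle containing the support of $v$. Outside $O$, the map $\mathcal N$ agrees with the bijection $\mathcal N_0:=z(x,t-x^2/2)$. Hence $\mathcal N_0(O)\subset\mathcal N(E\cap O)$, and the area formula gives $\iint_{E\cap O}\Psi_t\Psi_{xx}\ge z^2|O|$. On the other hand $\iint_O\Psi_t\Psi_{xx}=z^2|O|$, because $v_t$, $v_{xx}$ and $v_tv_{xx}$ have zero integral. Subtracting gives \eqref{eq:abp}.

Step 2. Let $2<p\le7/2$. Multiply \eqref{eq:abp} by $p(p-1)(p-2)z^{p-3}$ and integrate over $z>0$. This gives $\iint F(v_t,v_{xx})\le0$, where
\[
F(y_1,y_2):=\big((y_1\vee y_2)^+\big)^{p-1}\big[p\,(y_1\wedge y_2)-(p-2)(y_1\vee y_2)\big].
\]
Applying this to $-v$ too, we get $\iint\widetilde F(v_t,v_{xx})\le0$ for $\widetilde F(y):=F(y)+F(-y)$. Since $p/\sqrt5>p-2$, we have $\widetilde F(y)>0$ whenever $y\ne0$ and $y_1=\alpha y_2$ with $\alpha\in[5^{-1/2},5^{1/2}]$. By compactness and $p$-homogeneity, there are $\delta,C>0$ with
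\[
\delta(|y_1|^p+|y_2|^p)\le\widetilde F(y)+C|y_1-\alpha y_2|^p\qquad\text{for all }y\in\R^2,\ \alpha\in[5^{-1/2},5^{1/2}].
\]
Integrating and reversing time gives \eqref{eq:Lp} on $\R^2$ for $v\in C_c^\infty(\R^2)$. For $p=2$ it follows from $\iint av_{xx}^2=\iint(v_t+av_{xx})v_{xx}$.

Step 3. The Fourier multiplier $\mathcal T:=\partial_{xx}(\partial_t+\partial_{xx})^{-1}$ is bounded on $L^p(\R^2)$ for $1<p<\infty$, by the Marcinkiewicz theorem. The functions $f=v_t+v_{xx}$ with $v\in C_c^\infty$ are dense in $L^p$, and $v_t+av_{xx}=(\mathrm{Id}+(a-1)\mathcal T)f$. Apply Step 2 to the coefficients $1+\theta(a-1)$, $\theta\in[0,1]$. The method of continuity shows that $\mathrm{Id}+(a-1)\mathcal T$ is invertible on $L^p$ for $2\le p\le7/2$, with a bound independent of $a$.

By time reversal, the same holds for $\mathrm{Id}+(a-1)\mathcal T^*$ on $L^{5/2}$, and so for its adjoint $\mathrm{Id}+\mathcal T(a-1)$ on $L^{5/3}$. Then $\mathrm{Id}+(a-1)\mathcal T$ has the bounded inverse $\mathrm{Id}-(a-1)(\mathrm{Id}+\mathcal T(a-1))^{-1}\mathcal T$ on $L^{5/3}$.

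Finally, let $v$ be as in the statement. Redefine $a:=1$ for $t\notin(s,T)$, and put $f:=(v_t+v_{xx})\one_{(s,T)}$. Duhamel's formula gives $\mathcal Tf=v_{xx}$ on $(s,T)\times\R$. Hence $(\mathrm{Id}+(a-1)\mathcal T)f=(v_t+av_{xx})\one_{(s,T)}$, and \eqref{eq:Lp} follows.
\end{proof}

\begin{lemma}\label{lem:loc}
Let $(B,a)$ be admissible and $p\in\{5/3,2,7/2\}$. If $v\in W^{1,2}_p((0,T)\times\R)$ and $v(T,\cdot)=0$, then $\|v\|_{W^{1,2}_p}\le C\|\mathcal L^nv\|_p$ for all $n$.
\end{lemma}

\begin{proof}
Take a partition of unity $(\chi_k)$ of $\R^2$ made of translates of a smooth function supported in a square of side $\ell$. On each such square, $a^n/2$ has values in an interval $[5^{-1/2}d,5^{1/2}d]$ with $1/C\le d\le C$. After scaling in $x$, Lemma \ref{lem:Lp} applies to $\chi_kv$. Summing the $p$-th powers, with norms taken over $(s,T)\times\R$, we get
\[
\|v_t\|_p^p+\|v_{xx}\|_p^p\le C\big(\|\mathcal L^nv\|_p^p+\|v\|_p^p+\|v_x\|_p^p\big).
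\]
The last term is absorbed using $\|v_x\|_p\le\delta\|v_{xx}\|_p+C\delta^{-1}\|v\|_p$. Since $\|v(s,\cdot)\|^p_{L^p(\R)}\le C\|v_t\|_p^p$, Gronwall's lemma in $s$ removes the term $\|v\|_p^p$.
\end{proof}

We write $S_k:=(0,T)\times[k,k+1]$ for $k\in\mathbb Z$.

\begin{lemma}\label{lem:kry}
If $X$ is admissible, $\tau\le T$ is a stopping time and $f\ge0$ is Borel, then
\[
\E\Big[\int_\tau^Tf(r,X_r)\dd r\,\Big|\,\F_\tau\Big]\le C\sup_k\|f\|_{L^{5/3}(S_k)} .
\]
\end{lemma}

\begin{proof}
Fix $E\in\F_\tau$ and let $\mathfrak m(f):=\E[\one_E\int_\tau^Tf(r,X_r)\dd r]$. For a one-dimensional It\^o process with bounded coefficients and non-degenerate diffusion, Krylov's estimate \cite[Theorem 2.3.4]{Krylov80} states that this measure has a density in $L^2((0,T)\times\R)$. Let $B$ and $a$ be the densities with respect to $\mathfrak m$ of the measures obtained by inserting $\mathfrak b_r$ and $\mathfrak a_r$ in the integral. They have versions which form an admissible pair.

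For $f\in C_c^\infty$, let $v^n$ be the smooth, rapidly decreasing solution of $\mathcal L^nv^n=-f$ with $v^n(T,\cdot)=0$. It\^o's formula gives
\[
\mathfrak m(f)=\E[\one_Ev^n(\tau,X_\tau)]+\mathfrak m\big((B-B^n)v^n_x+\tfrac12(a-a^n)v^n_{xx}\big).
\]
The last term tends to zero, by Lemma \ref{lem:loc} with $p=2$, the Cauchy--Schwarz inequality and dominated convergence. The space $W^{1,2}_p$ embeds in $L^\infty$ for $p>3/2$, so $|v^n|\le C\|f\|_{5/3}$. Thus $|\mathfrak m(f)|\le C\,\Pb(E)\|f\|_{5/3}$, and this extends to Borel $f$.

Apply this bound to $f\one_{S_k}$, starting from the first visit of $X$ to $[k,k+1]$ after $\tau$, and sum over $k$. The number of intervals visited is at most $2\sup_{r\ge\tau}|X_r-X_\tau|+2$, whose conditional expectation is bounded.
\end{proof}

In the rest of this section $g$ is $C^2$, $g'>0$ and $g''/g'$ is bounded, so that $g'(y)/g'(x)\le e^{C|x-y|}$. Let $w$ be the convolution of $g'$ with a fixed smooth, compactly supported probability density. Then
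\[
g'/C\le w\le Cg'\qquad\text{and}\qquad|w'|+|w''|\le Cw .
\]

\begin{lemma}\label{lem:value}
There is $\kappa_0>0$ such that, for every admissible pair and every $n$, the problem $\mathcal L^nv=0$, $v(T,\cdot)=g$ has a solution $v\in C^{1,2}([0,T]\times\R)$ with
\[
|v-g|\le Cw,\qquad\kappa_0w\le v_x\le Cw,\qquad\sup_k\|v_{xx}/w\|_{L^{7/2}(S_k)}\le C .
\]
\end{lemma}

\begin{proof}
Let $v(t,x):=\E[g(Z^{t,x}_T)]$, where $Z$ is the diffusion with the smooth coefficients $(B^n,a^n)$. This gives the first bound. Differentiating the flow shows that $v$ is a classical solution, whose derivatives grow at most exponentially.

The function $f:=v_x$ is a weak solution of $f_t+(\frac12a^nf_x+B^nf)_x=0$ with $f(T,\cdot)=g'$. By Aronson's theorem \cite{Aronson}, the fundamental solution of this divergence form equation satisfies
\[
\frac1{C\sqrt{T-t}}\,e^{-C|x-y|^2/(T-t)}\le\mathsf p(t,x;T,y)\le\frac C{\sqrt{T-t}}\,e^{-|x-y|^2/(C(T-t))},
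\]
with $C$ depending only on $L$ and $T$. Since $f(t,x)=\int\mathsf p(t,x;T,y)g'(y)\dd y$, the second bound follows.

Let $\chi(x)$ be a smooth cutoff, equal to $1$ on $[k,k+1]$ and supported in $[k-1,k+2]$. Then
\[
\mathcal L^n(\chi(v-g))=-\chi\mathcal L^ng+(v-g)\mathcal L^n\chi+a^n\chi'(v_x-g')
\]
is bounded by $Cw(k)$ and vanishes for $x\notin[k-1,k+2]$. Lemma \ref{lem:loc} with $p=7/2$ gives the third bound.
\end{proof}

\subsection{The sensitivity estimate}

For a path $X$ we put
\begin{equation}\label{eq:lambda}
\lambda_t:=\frac{w(X_t)}{w(X_0)},\qquad\widehat g(X):=\frac{g(X_T)-g(X_0)}{w(X_0)} .
\end{equation}
If $X$ is an It\^o process with bounded coefficients, then $\|\lambda\|$, $\|1/\lambda\|$ and $\widehat g(X)$ have moments of all orders, controlled by those bounds. The next result says that the utility stays positively correlated with the noise, up to a loss which is small on short time windows.

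\begin{proposition}\label{prop:sens}
Let $X$ and $(B,a)$ be admissible, and set
\[
e_r:=|\mathfrak b_r-B(r,X_r)|+|\mathfrak a_r-a(r,X_r)| .
\]
Let $K$ be a continuous martingale with $\E K_T^4<\infty$ and $\langle K,M\rangle$ non-decreasing. If $s<t$ and $e=0$ a.e.\ on $[t,T]\times\Omega$, then
\begin{align*}
\E\big[(K_t-K_s)\widehat g(X)\big]\ge{}&\kappa_0\,\E\int_s^t\lambda_r\dd\langle K,M\rangle_r\\
&-C(t-s)^{1/70}\Big(\E\int_s^t\lambda_r^2\dd\langle K\rangle_r\Big)^{1/2}\Big(\E\int_s^te_r^2\dd r\Big)^{1/2}.
\end{align*}
\end{proposition}

\begin{proof}
Let $v$ be given by Lemma \ref{lem:value}. Put $k_r:=1+|v_{xx}/w|(r,X_r)$ and $e^n_r:=(|B-B^n|+|a-a^n|)(r,X_r)$. By It\^o's formula,
\[
\widehat g(X)=\frac{v(s,X_s)-g(X_0)}{w(X_0)}+\int_s^T\frac{v_x(r,X_r)}{w(X_0)}\dd M_r+\int_s^Tf_r\dd r,\qquad|f_r|\le C\lambda_rk_r(e_r+e^n_r).
\]
For $r\ge s$ let $\bar K_r:=K_{r\wedge t}-K_s$ and $P_r:=\lambda_r\bar K_r$. Multiply the last identity by $\bar K_T$ and use $\E[\bar K_Tf_r]=\E[\bar K_rf_r]$. This gives
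\begin{equation}\label{eq:sens1}
\E[\bar K_T\widehat g(X)]\ge\kappa_0\,\E\int_s^t\lambda_r\dd\langle K,M\rangle_r-C\,\E\int_s^t|P_r|k_re_r\dd r-C\,\E\int_s^T|P_r|k_re^n_r\dd r .
\end{equation}

We first bound $P$. We have
\[
\dd P=P\Big(\frac{w'}w(X)\dd X+\frac{w''}{2w}(X)\,\mathfrak a\,\dd r\Big)+\lambda\,\dd\bar K+\lambda\frac{w'}w(X)\dd\langle\bar K,M\rangle .
\]
The inequalities of Doob, Kunita--Watanabe and Gronwall give
\begin{equation}\label{eq:sens2}
\E\sup_{r\in[s,T]}P_r^2\le C\,\E\int_s^t\lambda_r^2\dd\langle K\rangle_r .
\end{equation}

Next let $J\subset[s,T]$ be an interval. Since $\frac35-\frac47=\frac1{35}$, Lemmas \ref{lem:kry} and \ref{lem:value} and H\"older's inequality give, for every stopping time $\tau\le T$,
\[
\E\Big[\int_\tau^T\one_J(r)k_r^2\dd r\,\Big|\,\F_\tau\Big]\le C|J|^{1/35}.
\]
We use this in the usual Carleson embedding argument. With $\tau_z:=\inf\{r\ge s:P_r^2\ge z\}$,
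\begin{equation}\label{eq:sens3}
\E\int_JP_r^2k_r^2\dd r\le\int_0^\infty\E\Big[\one_{\{\tau_z\le T\}}\int_{\tau_z}^T\one_Jk_r^2\dd r\Big]\dd z\le C|J|^{1/35}\,\E\sup_rP_r^2 .
\end{equation}
Apply the Cauchy--Schwarz inequality, \eqref{eq:sens3} and \eqref{eq:sens2} to the last two terms of \eqref{eq:sens1}. The first gives the error term in the statement. The second vanishes as $n\to\infty$, because $\E\int_0^T(e^n_r)^2\dd r\to0$ by the absolute continuity in Lemma \ref{lem:kry} and dominated convergence.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

\subsection{Estimates in the $N$-agent game}

The first two lemmas extend to arbitrary profiles the estimates obtained for the bang-bang profile in \cite[Section 7]{DT} and \cite[Section 4]{CDX}. They do not use Assumption \ref{ass:coef} (ii).

\begin{lemma}\label{lem:matrix}
For $\Gamma\in[0,1]^{N\times N}$, the matrix $\mathsf M(\Gamma)$ is invertible. Its inverse $\mathsf R$ has nonnegative entries and column sums equal to one, and
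\[
0\le\mathsf R_{ik}-\frac{\one_{\{i=k\}}}{1+\rho^i}\le\frac1N .
\]
Consequently $|B^i|\le2\|b\|_\infty$, $\Sigma^{ii}\ge\sigma_0/2$ and $\Sigma^{ik}=\one_{\{i=k\}}\sigma^i/(1+\rho^i)+O(1/N)$.
\end{lemma}

\begin{proof}
The matrix $\mathsf P:=\mathrm{Id}-\mathsf M/2$ has nonnegative entries and column sums $1/2$, so $\mathsf R=\frac12\sum_{n\ge0}\mathsf P^n$. The bound follows from $(1+\rho^i)\mathsf R_{ik}=\one_{\{i=k\}}+\frac1N\sum_j\gamma^{ij}\mathsf R_{jk}$.
\end{proof}

\begin{lemma}\label{lem:dev}
Suppose that $g$ is Lipschitz or satisfies Assumption \ref{ass:g}. For every profile $\Gamma$ and every deviation $\beta$ of agent $i$,
\[
\psi_t=\frac{h_t}{\sigma^i_t}+O(1/N),\qquad\text{where}\quad h_t:=\frac1N\sum_j(\beta^j_t-\gamma^{ij}_t)B^j_t,
\]
and $J_i(\Gamma^{-i}(\beta))=\E[D_T\,g(X^i_T)]+O(N^{-1/2})$.
\end{lemma}

\begin{proof}
Let $\mathsf M',\mathsf R',B',\Sigma'$ correspond to $\Gamma'$, evaluated at the undeviated state $\mathbf X_t$. Then $B'-B=\mathsf R'(\mathsf M-\mathsf M')B$, and the $j$-th entry of $(\mathsf M-\mathsf M')B$ is $\one_{\{j=i\}}h-(\beta^j-\gamma^{ij})B^j/N$. The row sums of $\mathsf R'$ are at most $2$, so
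\[
B'^{\,k}-B^k=\mathsf R'_{ki}h+O(1/N).
\]
Since $\Sigma'^{\,ki}=\mathsf R'_{ki}\sigma^i$ and $\mathsf R'_{ii}\ge1/2$, this gives the formula for $\psi$. It also gives $B'^{\,k}-\Sigma'^{\,ki}\psi=B^k+O(1/N)$ for all $k$. Moreover $\Sigma'^{\,kj}-\Sigma^{kj}=O(1/N)$ for all $k,j$, because the deviation changes each $\rho^k$ by at most $1/N$.

By Lemma \ref{lem:matrix} and (W1), replacing $\mathbf X_t$ by $\mathbf X'_t$ changes the $k$-th drift and the $k$-th row of the diffusion matrix by at most $C(|X'^{\,k}_t-X^k_t|^2+\frac1N\sum_j|X'^{\,j}_t-X^j_t|^2)$ in squared Euclidean norm. Gronwall's lemma yields $\max_k\E\|X'^{\,k}-X^k\|^2\le C/N$.

Since $\psi$ is bounded, $D_T$ has bounded moments of all orders. This settles the Lipschitz case. Under Assumption \ref{ass:g} we use H\"older's inequality and
\[
|g(X'^{\,i}_T)-g(X^i_T)|\le|X'^{\,i}_T-X^i_T|\,g'(X^i_0)\,e^{C|X'^{\,i}_T-X^i_0|+C|X^i_T-X^i_0|}.\qedhere
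\]
\end{proof}

From now on we fix the profiles $\Gamma^N$. The best return available from holding the others, and the \emph{regret} of agent $i$, are
\[
c_t:=\frac1N\sum_j(B^j_t)^+,\qquad r^i_t:=c_t-\frac1N\sum_j\gamma^{ij}_tB^j_t=\frac1N\sum_j\big|\gamma^{ij}_t-\one_{\{B^j_t>0\}}\big|\,|B^j_t| .
\]
Both lie in $[0,\|b\|_\infty]$, by Lemma \ref{lem:matrix}. With $y^i:=b^i+c$, equation \eqref{eq:N} gives
\begin{equation}\label{eq:B}
(1+\rho^i)B^i=y^i-r^i .
\end{equation}
We shall prove that (a) and (b) are both equivalent to
\[
\textup{(c)}\qquad\av{r}\to0 .
\]

For $\eta\in(0,1]$, choose Lipschitz functions $\chi_\eta$ and $H_\eta$ with $\one_{[-\eta,\eta]}\le\chi_\eta\le\one_{[-2\eta,2\eta]}$, with $1/4\le H_\eta\le1$, and with $H_\eta=H$ outside $(-\eta,\eta)$. Let $\alpha^i:=\sum_k(\Sigma^{ik})^2$. In the next lemma, $\iota^i_t=1$ marks the agents whose regret we do not control.

\begin{lemma}\label{lem:alg}
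Let $\iota^i$ be predictable $\{0,1\}$-valued processes such that
\begin{equation}\label{eq:iota}
\av{(1-\iota)r}\to0,
\end{equation}
and let $\bar\iota:=\frac1N\sum_j\iota^j$. There are processes $o^i\ge0$ with $\av{o}\to0$ such that, for all $\eta\in(0,1]$,
\[
|\rho^i-\one_{\{y^i\ge0\}}|+|B^i-\Phi(y^i)|+|\alpha^i-(\sigma^i)^2H_\eta(y^i)|\le C\big(\iota^i+\bar\iota+\chi_\eta(y^i)+o^i/\eta\big).
\]
\end{lemma}

\begin{proof}
Put
\[
\varrho^i:=\frac1N\sum_j(1-\iota^j)\big|\gamma^{ji}-\one_{\{B^i>0\}}\big|\,|B^i|,\qquad o^i:=(1-\iota^i)r^i+\varrho^i+\frac1N .
\]
Since $\sum_i\varrho^i=\sum_j(1-\iota^j)r^j$, we have $\av o\to0$. The left side of the claimed inequality is bounded. We may therefore assume that $\iota^i=0$, $|y^i|\ge\eta$ and $r^i\le\eta/2$. By \eqref{eq:B}, $B^i$ then has the sign of $y^i$, and $|B^i|\ge\eta/4$. Hence $|\rho^i-\one_{\{y^i\ge0\}}|\le\bar\iota+4\varrho^i/\eta$. The other two terms are bounded using \eqref{eq:B} and $\alpha^i=(\sigma^i)^2/(1+\rho^i)^2+O(1/N)$.
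\end{proof}

\subsection{Identification of the limit}\label{sec:limit}

Let $\iota^i$ satisfy \eqref{eq:iota}. Let $\varphi^i$ be predictable processes with $\sup_{N,i}\E\sup_t|\varphi^i_t|^k<\infty$ for all $k$. Denote by $M^i$ the martingale part of $X^i$, and set
\[
K^i:=\int_0^\cdot\varphi^i_t\dd W^i_t,\qquad A^i:=\int_0^\cdot\iota^i_t\dd t,\qquad\Theta^i:=\big(X^i,M^i,K^i,\langle M^i\rangle,\langle M^i,K^i\rangle,\langle K^i\rangle,A^i\big).
\]
We consider the random measures
\[
\Q^N:=\sum_i\one_{I^N_i}(u)\dd u\otimes\delta_{\Theta^i}\ \text{ on }I\times\mathcal C^7,\qquad\Lambda^N:=\delta_{c_t}(\dd c)\dd t\ \text{ on }[0,\|b\|_\infty]\times[0,T].
\]
We need $\Lambda^N$ because $c_t$ may oscillate arbitrarily fast. Since $\E|\Theta^i_t-\Theta^i_s|^4\le C|t-s|^2$, the pairs $(\Q^N,\Lambda^N)$ are tight. We pass to a subsequence converging in law to some $(\Q,\Lambda)$, with $\Lambda=\Lambda_t(\dd c)\dd t$.

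Let $(U,X,M,K,V^1,V^2,V^3,A)$ be the canonical variables. Almost surely $(U,X_0)$ has law $\nu$ under $\Q$. Write $\mu:=\Q\circ(U,X)^{-1}$, $\Q^u:=\Q(\cdot\,|\,U=u)$ and $\bar A_t:=\E^\Q[A_t]$. Both $A$ and $\bar A$ are Lipschitz, with derivatives $\dot A,\dot{\bar A}\in[0,1]$. Define $(b_u,\sigma_u)(t,x):=(b,\sigma)(t,x,[G\mu_t](u))$ and
\[
B_u(t,x):=\int\Phi(b_u(t,x)+c)\Lambda_t(\dd c),\qquad a_u(t,x):=\sigma_u^2(t,x)\int H(b_u(t,x)+c)\Lambda_t(\dd c).
\]

\begin{proposition}\label{prop:limit}
There are $L,\ell,C$, depending only on $b,\sigma,T$, such that almost surely, for a.e.\ $u$, the following holds under $\Q^u$.
\begin{itemize}
\item[\textup{(i)}] $M$ and $K$ are martingales for the canonical filtration, with finite fourth moments and with brackets $V^1,V^2,V^3$. The process $X$, with martingale part $M$, and the pair $(B_u,a_u)$ are admissible for $\bar\sigma=\sigma_u$.
\item[\textup{(ii)}] The error $e_t:=|\mathfrak b_t-B_u(t,X_t)|+|\mathfrak a_t-a_u(t,X_t)|$ satisfies $e\le C(\dot A+\dot{\bar A})$ a.e.
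\end{itemize}
Moreover, along the subsequence,
\begin{equation}\label{eq:ties}
\lim_{\eta\to0}\lim_{N\to\infty}\av{\chi_\eta(y)}=0 .
\end{equation}
\end{proposition}

\begin{proof}
Step 1: Convergence of the coefficients. Let $\Upsilon^N$ be the $\Q^N$-expectation of $\|X\|^{p_0}$ plus the fourth powers of the norms of the other six processes. Its mean is bounded. By Skorokhod's theorem, along a further subsequence, we may assume that $(\Q^N,\Lambda^N,\Upsilon^N)$ converges almost surely.

Fix a sample point, and realize $\Q^N\to\Q$ by almost surely convergent variables $(U^N,X^N,\dots)\to(U,X,\dots)$. We claim that, for every $t$,
\begin{equation}\label{eq:wop}
\WOP\big([G^N\mu^N_t](U^N),[G\mu_t](U)\big)\to0\quad\text{in probability}.
\end{equation}
Let $f\in C_b(\R)$ and let $\widetilde G$ be a continuous graphon. Then $\int f\dd[\widetilde G\mu^N_t](U^N)\to\int f\dd[\widetilde G\mu_t](U)$ almost surely. All the label marginals are uniform. So by \eqref{eq:cut}, replacing $\widetilde G$ by $G^N$ on the left and by $G$ on the right costs at most $4\|f\|_\infty(\|G^N-\widetilde G\|_\square+\|G-\widetilde G\|_\square)$ in $L^1$. Letting $\widetilde G\to G$ in $L^1$ gives weak convergence in probability. The $p_0$-th moments are bounded by $\sup_N\Upsilon^N$, so (W2) gives \eqref{eq:wop}.

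For a locally Lipschitz function $F(y,\sigma)$ and $s<t$, consider the functional
\[
\mathcal I^N[F]:=\int_s^t\!\!\int F\Big(b(r,X_r,[G^N\mu^N_r](U))+c,\ \sigma(r,X_r,[G^N\mu^N_r](U))\Big)\Lambda^N(\dd c,\dd r),
\]
and let $\mathcal I[F]$ be defined in the same way from $G,\mu,\Lambda$. We use \eqref{eq:wop} and the Lipschitz property to replace the integrand by its limit, which is continuous in $(c,r)$, and then use $\Lambda^N\to\Lambda$. This shows that
\begin{equation}\label{eq:I}
\mathcal I^N[F](U^N,X^N)\to\mathcal I[F](U,X)\quad\text{in probability}.
\end{equation}

Step 2: Martingale property. Let $Z$ be one of the processes $M$, $K$, $M^2-V^1$, $MK-V^2$, $K^2-V^3$, and let $Z^i$ be its value at $\Theta^i$. Each $Z^i$ is a sum of integrals against $M^i$ and $W^i$, with integrands bounded in $L^2$. For $i\ne j$, the densities of $\langle M^i,M^j\rangle$ and $\langle M^i,W^j\rangle$ are $O(1/N)$. Hence, for $s<t$ and every bounded continuous function $\phi$ of $U$ and of the paths up to time $s$,
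\[
\E\big|\E^{\Q^N}[\phi\,(Z_t-Z_s)]\big|^2\le C\|\phi\|_\infty^2/N .
\]
The bound on $\Upsilon^N$ gives uniform integrability, so $\E^\Q[\phi\,(Z_t-Z_s)]=0$ almost surely. Taking countably many $(s,t,\phi)$ shows that $Z$ is a $\Q^u$-martingale for a.e.\ $u$.

The Lipschitz bound $2\|b\|_\infty$ on $X-M$ passes to the limit. We also have $(\sigma^i)^2/4-C/N\le\alpha^i\le(\sigma^i)^2+C/N$. Integrating over $[s,t]$ and using \eqref{eq:I} gives $\sigma_u^2(t,X_t)/4\le\mathfrak a_t\le\sigma_u^2(t,X_t)$. By (W1),
\[
\WOP^2([G\mu_t](u),[G\mu_s](u))\le\E^\Q|X_t-X_s|^2\le C|t-s| .
\]
Thus $\sigma_u$ has a modulus of continuity which depends only on $b,\sigma,T$. This determines $\ell$ and proves (i).

Step 3: Ties. We claim that almost surely
\begin{equation}\label{eq:null}
\int_0^T\Lambda_t\big(\{-b_U(t,X_t)\}\big)\dd t=0\qquad\Q\text{-a.s.}
\end{equation}
Under Assumption \ref{ass:coef} (ii), Fubini's theorem shows that for each $u$ the function $(t,x)\mapsto\Lambda_t(\{-b_u(t,x)\})$ vanishes Lebesgue-a.e. So \eqref{eq:null} follows from (i) and Lemma \ref{lem:kry}. If instead $b<0$, then all the $B^j$ are negative by Lemma \ref{lem:matrix}. In that case $c\equiv0$, $\Lambda_t=\delta_0$, and \eqref{eq:null} is immediate. This is the only place where either condition is used. Now \eqref{eq:ties} follows from \eqref{eq:I}, \eqref{eq:null} and dominated convergence.

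Step 4: The error. Integrate the inequality of Lemma \ref{lem:alg} over $[s,t]$. By \eqref{eq:I}, $\av o\to0$ and Fatou's lemma, almost surely and $\Q$-a.s.,
\begin{multline*}
\big|(X-M)_t-(X-M)_s-\mathcal I[\Phi]\big|+\big|V^1_t-V^1_s-\mathcal I[\sigma^2H_\eta]\big|\\
\le C\big(A_t-A_s+\bar A_t-\bar A_s+\mathcal I[\chi_\eta]\big).
\end{multline*}
Let $\eta\to0$ along a sequence, using \eqref{eq:null}. The resulting inequality holds for all rational $s<t$, and hence for all $s<t$. Differentiating gives (ii).
\end{proof}

\subsection{Proof that (a) implies (c)}

Let $\kappa_0$ be the constant of Lemma \ref{lem:value} for the values $L,\ell$ of Proposition \ref{prop:limit}, and set $\kappa:=\kappa_0\sigma_0/4$.

\smallskip
\noindent Step 1: Sensitive agents have no regret. Let $Y^i_t:=\E[g(X^i_T)|\F_t]$. By the Kunita--Watanabe decomposition, $\dd\langle Y^i,W^i\rangle=\zeta^i\dd t$ for a predictable process $\zeta^i$ with $\E\int_0^T(\zeta^i_t)^2\dd t\le C$. Define
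\[
\iota^i_t:=\one_{\{\zeta^i_t<\kappa\,w(X^i_t)\}} .
\]
Let agent $i$ deviate to $\beta^j:=\iota^i\gamma^{ij}+(1-\iota^i)\one_{\{B^j>0\}}$. Then $h=(1-\iota^i)r^i$ in Lemma \ref{lem:dev}. Since $\E[(D_T-1)g(X^i_T)]=\E\int_0^TD_t\psi_t\zeta^i_t\dd t$, that lemma gives
\[
\E\int_0^TD_t\,w(X^i_t)(1-\iota^i_t)r^i_t\dd t\le C\big(\epsilon^i(\Gamma^N)+N^{-1/2}\big).
\]
For every $\delta>0$, it follows that
\[
\E\int_0^T(1-\iota^i_t)r^i_t\dd t\le\frac C\delta\big(\epsilon^i(\Gamma^N)+N^{-1/2}\big)+C\sup_t\Pb\big(D_t\,w(X^i_t)<\delta\big).
\]
The last term tends to zero with $\delta$, uniformly in $N$ and $i$, because $1/D_t$ and $X^i_t$ are bounded in $L^2$ and $w$ is positive and continuous. Thus (a) implies \eqref{eq:iota}.

\smallskip
\noindent Step 2: An upper bound. Apply Section \ref{sec:limit} with these $\iota^i$ and with $\varphi^i:=\iota^i/\lambda^i$, where $\lambda^i$ is defined from $X^i$ by \eqref{eq:lambda}. For $s<t$, the definition of $\iota^i$ gives
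\[
\E\big[(K^i_t-K^i_s)\widehat g(X^i)\big]=\E\int_s^t\frac{\iota^i_r\,\zeta^i_r}{w(X^i_r)}\dd r\le\kappa\,\E[A^i_t-A^i_s].
\]
The variable on the left is a continuous function of $\Theta^i$ and is bounded in $L^2$. Averaging over $i$ and passing to the limit, we obtain, with $\mathsf A(t):=\E[\bar A_t]$,
\begin{equation}\label{eq:upper}
\E\,\E^\Q\big[(K_t-K_s)\widehat g(X)\big]\le\kappa\,(\mathsf A(t)-\mathsf A(s)).
\end{equation}
The relations
\begin{equation}\label{eq:brackets}
\dd\langle K\rangle=\lambda^{-2}\dd A,\qquad\dd\langle K,M\rangle\ge\frac{\sigma_0}2\lambda^{-1}\dd A
\end{equation}
hold for every $\Theta^i$. In integrated form they are preserved by uniform convergence, so they also hold under $\Q$.

\smallskip
\noindent Step 3: Backward induction. Suppose that $\mathsf A(t)=\mathsf A(T)$ for some $t\in(0,T]$, as is the case for $t=T$. Then $A$ and $\bar A$ are constant on $[t,T]$, so $e=0$ there by Proposition \ref{prop:limit}. Let $s<t$, and put
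\[
z_u:=\E^{\Q^u}[A_t-A_s],\qquad\bar z:=\bar A_t-\bar A_s=\int_Iz_u\dd u .
\]
As $\dot A$ and $\dot{\bar A}$ lie in $[0,1]$, we have $\E^{\Q^u}\int_s^te_r^2\dd r\le C(z_u+\bar z)$. Proposition \ref{prop:sens} under $\Q^u$, together with \eqref{eq:brackets}, now gives
\[
\E^{\Q^u}\big[(K_t-K_s)\widehat g(X)\big]\ge2\kappa z_u-C_1(t-s)^{1/70}(z_u+\bar z),
\]
where $C_1$ is deterministic and does not depend on $s,t,u$. Integrate over $u$, take expectations and compare with \eqref{eq:upper}:
\[
\big(\kappa-2C_1(t-s)^{1/70}\big)\big(\mathsf A(t)-\mathsf A(s)\big)\le0 .
\]
Hence $\mathsf A(s)=\mathsf A(T)$ whenever $t-s<(\kappa/2C_1)^{70}$. After finitely many steps we reach $\mathsf A(T)=\mathsf A(0)=0$.

Thus $\av\iota\to0$ along the subsequence. Every subsequence has a further subsequence of this kind, so $\av\iota\to0$ along the whole sequence. Finally $\av r\le\av{(1-\iota)r}+\|b\|_\infty\av\iota\to0$, which is (c).

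\subsection{The remaining implications and the proof of (ii)}

When (c) holds, we may take $\iota\equiv0$ in Section \ref{sec:limit}, and then $e\equiv0$ in Proposition \ref{prop:limit}. As above, it is enough to argue along convergent subsequences.

\smallskip
\noindent\emph{(c) implies (a).} For each $i$ choose a deviation which is optimal up to $1/N$, with associated processes $\psi^i$ and $D^i$. Take $K^i:=w(X^i_0)(1-D^i)$, that is, $\varphi^i:=-w(X^i_0)D^i\psi^i$. Lemma \ref{lem:dev} gives
\[
\epsilon^i(\Gamma^N)\le-\E[K^i_T\,\widehat g(X^i)]+CN^{-1/2}.
\]
Every deviation satisfies $h\le r^i$, so $\psi^i\le C(r^i+1/N)$. By (c) and the Cauchy--Schwarz inequality, $\av{(\varphi^i\Sigma^{ii})^-}\to0$. Hence $\langle K,M\rangle$ is non-decreasing under $\Q$. Proposition \ref{prop:sens} with $s=0$ and $t=T$ gives $\E^{\Q^u}[K_T\widehat g(X)]\ge0$. Therefore
\[
\limsup_N\frac1N\sum_i\epsilon^i(\Gamma^N)\le-\E\,\E^\Q[K_T\,\widehat g(X)]\le0 .
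\]

\noindent\emph{(c) implies (b).} By Lemma \ref{lem:alg} and \eqref{eq:ties}, both $\av{\rho-\one_{\{y\ge0\}}}$ and $\av{B-\Phi(y)}$ tend to zero. Since $\Phi(y)^+=y^+/2$, the slope bound in the equation for $\widehat c$ gives
\begin{equation}\label{eq:chat}
|c-\widehat c|\le2\Big|c-\frac1{2N}\sum_j(b^j+c)^+\Big|\le\frac2N\sum_j|B^j-\Phi(y^j)|,\qquad\text{so}\quad\av{c-\widehat c}\to0 .
\end{equation}
As $\pi^j\in\{0,1\}$ and $\gamma^{ij}\in[0,1]$, the quantity in (b) equals $\av{\rho-\pi}$. It tends to zero because $|\one_{\{y^j\ge0\}}-\pi^j|\le\chi_\eta(y^j)+|c-\widehat c|/\eta$.

\smallskip
\noindent\emph{(b) implies (c).} Let $\Pi$ be the matrix with entries $\Pi^{ij}:=\pi^j$, and let $\widehat B^j:=\Phi(b^j+\widehat c)$. By \eqref{eq:pi}, $\mathsf M(\Pi)\widehat B=(b^j)_j$. Thus $B-\widehat B=\mathsf R(\Gamma)(\mathsf M(\Pi)-\mathsf M(\Gamma))\widehat B$. Since $\mathsf R(\Gamma)$ is a contraction of $\ell^1$,
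\[
\frac1N\sum_j|B^j-\widehat B^j|\le\frac C{N^2}\sum_{i,j}|\gamma^{ij}-\pi^j| .
\]
As $(\widehat B^j)^+=\pi^j\widehat B^j$, the average regret $\frac1{N^2}\sum_{i,j}((B^j)^+-\gamma^{ij}B^j)$ satisfies a bound of the same form. This proves (c) and completes the proof of (i).

\smallskip
\noindent\emph{Proof of (ii).} The measures $\mu^N$ are weakly tight and their $p_0$-th moments have bounded mean, so they are tight for $\mathcal W_2$. Any limit $\mu$ comes from a limit $(\Q,\Lambda)$ with $\iota\equiv0$ and $\varphi\equiv0$. The process $\widehat c$ is a function of $\mu^N$. In the representation of Step 1 of Proposition \ref{prop:limit}, we have $\widehat c_t\to c(t,\mu_t)$ for every $t$, by \eqref{eq:wop} and the slope bound in \eqref{eq:c}. The map $t\mapsto c(t,\mu_t)$ is continuous. With \eqref{eq:chat}, this shows that $\Lambda_t=\delta_{c(t,\mu_t)}$ for a.e.\ $t$. Since $e\equiv0$, the pair $(U,X)$ solves \eqref{eq:MV} under $\Q$, with $W:=\int\mathfrak a^{-1/2}\dd M$.

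By \eqref{eq:c}, the drift $B^\mu$ of \eqref{eq:MV} satisfies $\int(B^\mu)^+\dd\mu_t=c(t,\mu_t)$. Hence $\mu\in\mathcal P_{\mathcal S}(\pi^*)$. For $\beta\in\mathcal A$, the process $\psi^\beta$ is bounded and nonpositive. So $K:=w(X_0)(1-D^\beta)$ has a non-decreasing bracket with $M$. Proposition \ref{prop:sens}, applied conditionally on $U$ with $e\equiv0$, gives $\E^\Q[(1-D^\beta_T)g(X_T)]\ge0$. Thus $(\pi^*,\mu)$ is a graphon equilibrium. \qed

\section{Proof of Theorem \ref{thm:fail}}\label{sec:fail}

We divide part of the population into generations. During a short period, some members of generation $n$ are on duty and hold members of generation $n-1$, although this lowers their drift. They do not mind, because their continuation value then follows the noise of another agent instead of their own. Generation $n+1$ honors this promise by adjusting their volatility. The following lemma shows that, on a flat part of $g$, a very small adjustment is enough.

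Let $\phi_v$ be the centered Gaussian density with variance $v$, and put $V(x,v):=\int g(y)\phi_v(y-x)\dd y$. Then $0<V_x\le\mathrm{Lip}(g)$.

\begin{lemma}\label{lem:flat}
There are a compact interval $J$ with nonempty interior and constants $c_0,v_0>0$ such that $|V_v|\ge c_0V_x/v$ on $J\times(0,v_0]$.
\end{lemma}

\begin{proof}
Let $(x_-,x_+)$ be a maximal open interval on which $g$ is constant. One of its endpoints is finite. Replacing $g$ by $-g(-\,\cdot)$ if necessary, we may assume that it is $x_+$. Choose $d>0$ with $x_+-9d\ge x_-$, and let $J:=[x_+-4d,x_+-d]$. Since $V_v=V_{xx}/2$,
\[
2vV_v-\frac d2V_x=\int g'(y)\Big(y-x-\frac d2\Big)\phi_v(y-x)\dd y .
\]
Let $x\in J$ and $v\le1$. The integral over $y\ge x_+$ is at least $\frac d2\big(g(x_++d/2)-g(x_+)\big)\phi_v(9d/2)$, which is positive by maximality. The integral over $y\le x_-$ is at most $Ce^{-(5d)^2/2v}$ in absolute value. The sum is therefore positive for small $v$, and we may take $c_0:=d/4$.
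\end{proof}

\noindent Step 1: Periods of duty. Put $\tau_n:=16^{-n}$, $t_n:=T-\tau_n$ and $T_n:=(t_n,t_{n+1}]$ for $n\ge n_0$. Here $n_0\ge2$ satisfies $t_{n_0}\ge T/2$, and will be increased in Step 2. Let $J_0$ be the middle third of $J$, and let $W,\widetilde W$ be independent Brownian motions.

Define the end of duty $\vartheta_n$ as follows. If $W_{t_n}-t_n\notin J_0$, then $\vartheta_n:=t_n$. Otherwise
\[
\vartheta_n:=t_{n+1}\wedge\inf\big\{t\ge t_n:|W_t-W_{t_n}|\vee|\widetilde W_t-\widetilde W_{t_n}|\ge\sqrt{\tau_n}\big\}.
\]
By Brownian scaling, for $t\in T_n$,
\[
p_n(t):=\Pb(\vartheta_n\ge t)\ge q:=\Pb\Big(\sup_{[0,1]}|W|<1\Big)^2\min_{s\in[T/2,T]}\Pb(W_s-s\in J_0)>0 .
\]

\noindent Step 2: Compensation. A member of generation $n$ will be held at the level $q2^{-n-1}\theta$ during $T_{n+1}$, for a parameter $\theta\in[0,1]$. The corresponding volatility and value function are
\[
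s_n(t,\theta):=\frac1{1+q2^{-n-1}\theta\,\one_{T_{n+1}}(t)},\qquad F_n(t,x,\theta):=V\Big(x-\int_t^Ts_n(r,\theta)\dd r,\ \int_t^Ts_n(r,\theta)^2\dd r\Big).
\]
Let $t\in[t_n,t_{n+1}]$ and let $x$ be within $3\sqrt{\tau_n}$ of $J_0$. If $n_0$ is large, the arguments of $V$ lie in $J\times(0,\tau_n]$, and $\tau_n\le v_0\wedge(c_0/2)$. Write $s:=(1+q2^{-n-1}\theta)^{-1}\in[1/2,1]$. Since $|T_{n+1}|=15\tau_n/256$, Lemma \ref{lem:flat} gives
\[
|\partial_\theta F_n|=|T_{n+1}|\,q2^{-n-1}s^2\,|2sV_v-V_x|\ge c_12^{-n}\,\partial_xF_n>0,
\]
with $c_1>0$ independent of $n$. The level curves $x\mapsto\theta(x)$ of $F_n(t,\cdot,\cdot)$ thus have slope at most $2^n/c_1$ in absolute value. Note that $\sqrt{\tau_n}=4^{-n}$. We fix $n_0$ such that also $3\cdot2^{-n_0}/c_1<1/2$.

Now let $x$ and $\widetilde x$ be within $3\sqrt{\tau_n}$ of $J_0$, with $|x-\widetilde x|\le3\sqrt{\tau_n}$. Following the level curve through $(\widetilde x,1/2)$, we find a unique $\theta\in(0,1)$ with
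\begin{equation}\label{eq:theta}
F_n(t,x,\theta)=F_n(t,\widetilde x,1/2).
\end{equation}
It depends continuously on $(t,x,\widetilde x)$, and it equals $1/2$ if and only if $x=\widetilde x$.

\smallskip
\noindent Step 3: The limiting processes. We define deterministic functions $k_n:T_n\to[0,1]$, random variables $\theta_n$ and processes $\bar X^{(n)}$ by induction on $n$, starting from $k_{n_0}:=0$. Given $k_n$, let $\bar X=\bar X^{(n)}$ be defined by
\begin{equation}\label{eq:Xbar}
\dd\bar X_t=s_n(t,\theta_n)(\dd W_t-\dd t)-k_n(t)\one_{\{t_n<t\le\vartheta_n\}}\dd t,\qquad\bar X_0=0 .
\end{equation}
Up to time $t_{n+1}$ this does not involve $\theta_n$. For $t\ge t_n$, introduce the shadow state
\[
\widetilde X_t:=\bar X_{t_n}+\widetilde W_t-\widetilde W_{t_n}-(t-t_n).
\]
The triple $(\vartheta_n,\bar X_{\vartheta_n},\widetilde X_{\vartheta_n})$ satisfies the conditions of Step 2 when $\vartheta_n>t_n$. In that case we let $\theta_n$ be the solution of \eqref{eq:theta}. Otherwise we put $\theta_n:=1/2$. Finally, we set
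\[
k_{n+1}(t):=\frac{q\,2^{-n}}{p_{n+1}(t)}\,\E\Big[\frac{\theta_n}{1+q2^{-n-1}\theta_n}\Big]\in[0,1].
\]

Consider the process
\[
\bar Y_t:=\begin{cases}F_n(t,\bar X_t,1/2),&t\le t_n,\\ F_n(t,\widetilde X_t,1/2),&t_n\le t\le\vartheta_n,\\ F_n(t,\bar X_t,\theta_n),&t\ge\vartheta_n .\end{cases}
\]
It is continuous by \eqref{eq:theta}, and $\bar Y_T=g(\bar X_T)$. We have $\partial_tF_n-s_n\partial_xF_n+\frac12s_n^2\partial_{xx}F_n=0$ for a.e.\ $t$. By It\^o's formula, $\bar Y$ is a square integrable martingale, and $\dd\langle\bar Y,W\rangle=\bar\zeta\,\dd t$ with
\begin{equation}\label{eq:zeta}
0\le\bar\zeta\le\mathrm{Lip}(g),\qquad\bar\zeta=0\ \text{ on }(t_n,\vartheta_n].
\end{equation}

\noindent Step 4: The profile. For $n\ge n_0$, generation $n$ is the set $\mathcal G_n:=\{i:2^{-n}<i/N\le2^{-n+1}\}$. It has $2^{-n}N+O(1)$ members, all with $i\le N/2$. For $i\in\mathcal G_n$, define $\vartheta^i,\theta^i,\bar X^i,\bar\zeta^i$ as above, from $(W,\widetilde W):=(W^i,W^{N+1-i})$. These objects are independent across all the members of all the generations. For the remaining agents put $\bar X^i_t:=W^i_t-t$ and $\bar\zeta^i_t:=V_x(W^i_t-T,T-t)$. Define
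\[
\gamma^{ji}_t:=\frac{q\,\theta^i}{p_{n+1}(t)}\,\one_{\{t_{n+1}<t\le\vartheta^j\}}\qquad\text{for }j\in\mathcal G_{n+1},\ i\in\mathcal G_n,\ n\ge n_0,
\]
and let all the other entries vanish. This profile is predictable and has values in $[0,1]$.

Let $t\in T_{n+1}$. Only generation $n+1$ holds shares at that time, and only generation $n$ is held. Hence, for $i\in\mathcal G_n$ and $j\in\mathcal G_{n+1}$,
\begin{gather*}
\rho^i_t=\frac{q\,\theta^i}{Np_{n+1}(t)}\sum_{l\in\mathcal G_{n+1}}\one_{\{t\le\vartheta^l\}},\qquad B^i_t=-\frac1{1+\rho^i_t},\\
\rho^j_t=0,\qquad B^j_t=-1-\one_{\{t\le\vartheta^j\}}\frac q{Np_{n+1}(t)}\sum_{l\in\mathcal G_n}\frac{\theta^l}{1+\rho^l_t}.
\end{gather*}
In all other cases $\rho=0$ and $B=-1$. By independence, $\rho^i_t=q2^{-n-1}\theta^i+O(N^{-1/2})$ in $L^2$. It follows that $B^j_t=-1-\one_{\{t\le\vartheta^j\}}k_{n+1}(t)+O(N^{-1/2})$ in $L^2$. Since $q/p_{n+1}\le1$, these bounds are uniform in $n$ and $t$, also when a generation is empty. Comparing with \eqref{eq:Xbar}, and using Lemma \ref{lem:matrix} for the diffusion coefficients, we get
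\begin{equation}\label{eq:close}
\max_i\E\|X^i-\bar X^i\|^2\le C/N .
\end{equation}

\noindent Step 5: The Nash errors. Consider any deviation of any agent $i$. By Lemma \ref{lem:dev} and \eqref{eq:close}, her gain is
\[
\E[(D_T-1)g(\bar X^i_T)]+O(N^{-1/2})=\E\int_0^TD_t\,h_t\,\bar\zeta^i_t\dd t+O(N^{-1/2}).
\]
While she is on duty, $\bar\zeta^i=0$ by \eqref{eq:zeta}. At all other times her row of $\Gamma^N$ vanishes. Then $h=\frac1N\sum_j\beta^jB^j\le0$, since all the drifts are negative, while $\bar\zeta^i\ge0$. The integral is thus nonpositive, and $\epsilon^i(\Gamma^N)\le CN^{-1/2}$.

\smallskip
\noindent Step 6: The limit. Let $U$ be uniform on $I$ and independent of $(W,\widetilde W)$. Put $\bar X:=\bar X^{(n)}$ if $U\in(2^{-n},2^{-n+1}]$ with $n\ge n_0$, and $\bar X_t:=W_t-t$ otherwise. Let $\mu$ be the law of $(U,\bar X)$. Each $\bar X^i$ is independent of all the other $\bar X^j$ except at most one. The law of large numbers, the moment bounds and \eqref{eq:close} give $\mathcal W_2(\mu^N,\mu)\to0$ in probability.

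Suppose that $\mu\in\mathcal P_{\mathcal S}(\pi)$ for some $\pi$. Then $\dd\langle\bar X\rangle_t/\dd t=\Sigma^\mu(t,U,\bar X_t)^2$. Fix $n\ge n_0$. For a.e.\ $t\in T_{n+1}$ and a.e.\ $u\in(2^{-n},2^{-n+1}]$, we would have
\[
(1+q2^{-n-1}\theta_n)^{-2}=\Sigma^\mu(t,u,\bar X^{(n)}_t)^2\qquad\text{a.s.}
\]
Given the history up to $t_{n+1}$, which determines $\theta_n$, the variable $\bar X^{(n)}_t$ is a non-degenerate Gaussian. So the law of $(\theta_n,\bar X^{(n)}_t)$ is equivalent to the product of the law of $\theta_n$ and Lebesgue measure. The last identity then forces $\theta_n$ to be almost surely constant.

However, $\theta_n=1/2$ on the event $\{\vartheta_n=t_n\}$, which has positive probability. With positive probability, too, the duty ends because $\widetilde W-\widetilde W_{t_n}$ reaches $+\sqrt{\tau_n}$ while $|W-W_{t_n}|<\sqrt{\tau_n}$. On that event $\widetilde X_{\vartheta_n}>\bar X_{\vartheta_n}$, so $\theta_n\ne1/2$. This contradiction completes the proof. \qed

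\end{document}
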